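# What Bias Buys in Variance Reduction: Compute Efficiency and Serial Runtime Between SAG and SAGA

Claude

*Autonomous unpublished manuscript*

## Abstract

SAG and SAGA differ in one number, the weight $\theta$ placed on the newest gradient correction. SAGA's weight makes the update unbiased, and smaller weights lower the variance at the price of bias. It has been open whether this exchange can improve the order of convergence, and which weight is best.

We answer both questions, up to constant factors, for least squares with bounded coherence and for the worst case over smooth strongly convex finite sums. On least squares with $n$ examples, SAG and SAGA need order $n+L/\mu$ gradients to reduce the error by a constant factor. The best weight needs order $n+(d_{\rm eff}/n)\,L/\mu$, where $d_{\rm eff}$ is an effective dimension, and $\theta\asymp d_{\rm eff}/n$ attains this. For eigenvalues decaying as $j^{-a}$, the saving reaches $n^{1-1/a}$. In the worst case over convex sums, no weight saves compute, but with mini-batches a suitable weight lowers the number of serial steps from $\kappa$ to $\sqrt\kappa$ when $n\ge L/\mu$. The least-squares proofs treat the gradient table as a momentum buffer and analyze a secular equation.

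## 1 Introduction

Finite-sum training objectives are often minimized by methods that store one past gradient per example. SAG [1] steps along the average of this table. SAGA [2] gives the newest correction a larger weight, which removes the bias of SAG. Defazio et al. [2] described the two methods as ends of a bias–variance tradeoff.

What this tradeoff is worth has remained unclear. Morin and Giselsson [3] introduced a method with an adjustable weight and found experimentally that the best weight depends strongly on the problem. Their theory does not identify it, or say which of SAG and SAGA is faster. Driggs et al. [4] studied the same family, and their strongly convex bounds for biased weights are weaker than those for SAGA. To our knowledge, no weight has been shown to beat SAGA by more than a constant.

We approach the question through an idea of Morwani, Meterez, Nair and Kakade [5], who studied momentum on streaming Gaussian data. They split the covariance dynamics into a deterministic part and a noise feedback, and obtain a scalar secular equation $F(s)=1$. Stability forces $F(1)\le1$, which caps the step size for all hyperparameters at once. We show that the SAG–SAGA family has such an equation on every finite data set, and we use it for both lower and upper bounds.

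### 1.1 Contributions

Following [5], we separate two costs. The *serial runtime* $T$ is the inverse of the mean-square contraction gap. At batch size $B$, the *work* is $BT$ gradient evaluations, and compute efficiency is its inverse.

Let $L$ be the smoothness constant of the individual losses. Let $\Lambda$ and $\mu$ be the smoothness and strong convexity constants of their average, and put $\kappa=\Lambda/\mu$.

| Setting | Weight | Serial runtime | Work at $B=1$ |
|---|---|---|---|
| Least squares | SAGA | $\frac nB+\frac{L}{B\mu}+\kappa$ | $n+\frac L\mu$ |
| Least squares | SAG | $\frac nB+\frac{L}{B\mu}+\frac{B\kappa}{n}$ | $n+\frac L\mu$ |
| Least squares | best | $\frac nB+\frac{\nu_Bd_{\nu_B}}{B\mu}+\frac{B\kappa}{n}$ | $n+\frac{d_{\nu_1}}{n}\frac L\mu$ |
| Worst convex sum | best | $\frac nB+\frac{L}{B\mu}+\frac{B\kappa}{n}$ | $n+\frac L\mu$ |

*Table 1: Matching upper and lower bounds with tuned step sizes. The least-squares rows assume bounded coherence (Section 3). Here $H$ is the Hessian, $d_\nu=\operatorname{Tr}H(H+\nu I)^{-1}$, and $\nu_B=(\operatorname{Tr}H+B\Lambda)/n$.*

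Our first result compares the two classical methods.

> **On least squares, SAG does the same work as SAGA, but it keeps that work at larger batch sizes.**

When $n\ge L/\mu$, SAG reaches serial runtime $\sqrt\kappa$ with work $n$. SAGA needs order $\kappa$ steps at every batch size.

Our main result concerns the weights in between.

> **An intermediate weight can save a polynomial factor of work over both SAG and SAGA, already at batch size one.**

The saving requires no extra memory, preconditioner or importance sampling. Only the two scalar coefficients of the update change. The lower bound shows that no other constant choice of them does better.

Finally, we determine the worst case over smooth convex losses. There the saving in work disappears, while the saving in serial runtime remains.

## 2 Related Work

**Table-based methods.** The complexity $O((n+L/\mu)\log(1/\varepsilon))$ is due to [1] for SAG and [2] for SAGA. A recent unified analysis is given in [6]. For intermediate weights, the step sizes certified in [3] can be as small as order $1/(nL)$, and [4] proves complexity $O((nL/\mu)\log(1/\varepsilon))$. The upper bound in the SAGA row of Table 1 is known [7]. A resemblance between SAG and momentum is already noted in [1].

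**Acceleration with noisy gradients.** Jain et al. [8] showed that combining a momentum buffer with a direct gradient step accelerates streaming least squares. Equation (2) below writes this combination in the quasi-hyperbolic form of [9]. Explicit momentum has been added to variance reduction in [10, 11, 12], and Katyusha [11] attains the worst-case optimal work $n+\sqrt{nL/\mu}$. Leverage score sampling gives faster regression solvers still [13]. We determine the best rate within the SAG–SAGA family and do not claim a record over all algorithms.

**Stability criteria.** Our lower bound follows the plan of [5]: bound the gap by the noiseless gap, then cap the step size through $F(1)$. There the noise feedback is reduced to rank one. Here it is not, and we recover a scalar equation from the symmetry of an $n\times n$ feedback matrix. Related matrix criteria for independent diagonal noise are classical in control theory [14].

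**Nature of the bounds.** All bounds hold at finite $n$ and $d$, for constant parameters and uniform sampling. The lower bounds concern the exponential rate of the expected excess loss from the worst initial iterate and table. The upper bounds hold at every iteration.

## 3 Background and Preliminaries

**Definitions.** The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise. We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, with minimizer $w^*$.

The method keeps vectors $m_{1,t},\dots,m_{n,t}$ with mean $\bar m_t$. At step $t$ it draws a uniformly random set $\mathcal B_t$ of $B$ indices, independently of the past, and computes

$$
j_t=\frac1B\sum_{i\in\mathcal B_t}\big(\nabla f_i(w_t)-m_{i,t}\big),\qquad w_{t+1}=w_t-\eta\,(\bar m_t+\theta j_t). \tag{1}
$$

It then overwrites $m_i$ by $\nabla f_i(w_t)$ for $i\in\mathcal B_t$. Put $p=B/n$. SAGA is the case $\theta=1$, and SAG is the case $\theta=p$. Throughout, $\eta>0$, $\theta\ge0$ and $1\le B\le n/10$.

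Except in Section 4.3 and Appendix B, we take $f_i(w)=\frac12(\langle x_i,w\rangle-y_i)^2$ with $x_i\ne0$ and arbitrary labels, and each $m_i$ is a multiple of $x_i$. Let $X$ have rows $x_i^\top$. Assume that $H=X^\top X/n$ is positive definite, with extreme eigenvalues $\mu\le\Lambda$. For $\nu\in(0,\infty]$ define

$$
L_\nu=\max_i\,x_i^\top(I+H/\nu)^{-1}x_i,\qquad \bar L_\nu=\frac1n\sum_ix_i^\top(I+H/\nu)^{-1}x_i .
$$

Then $L:=L_\infty=\max_i\|x_i\|^2$ and $\bar L:=\bar L_\infty=\operatorname{Tr}H$. For finite $\nu$ we have $\bar L_\nu=\nu d_\nu$. For $C\ge1$ we have $L_\nu\le L_{C\nu}\le CL_\nu$, and likewise for $\bar L_\nu$.

The *coherence* of the data is $\chi=\sup_\nu L_\nu/\bar L_\nu$. Bounded coherence places no restriction on the spectrum. Suppose $x_i=S^{1/2}z_i$ with $S$ diagonal, $\|z_i\|_\infty\le M$ and $\frac1n\sum_iz_iz_i^\top\succeq I/2$. Then $H\succeq S/2$, so

$$
L_\nu\le2M^2\operatorname{Tr}S(I+S/\nu)^{-1}\le4M^2\bar L_\nu .
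$$

For independent sign or Gaussian entries, the matrix inequality holds with high probability once $n/d$ exceeds a universal constant [15, Theorem 4.6.1]. These designs therefore have $\chi\le4$ and $\chi=O(\log n)$, respectively.

The sampling noise has the following covariance.

**Proposition 1.** *Let $D$ be the diagonal indicator matrix of a random batch. For $r\in\mathbb R^n$ put $\xi=(D/p-I)r$. Then $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=\mathcal N(rr^\top)$, where*

$$
\mathcal N(R)=c\,(n\operatorname{Diag}R-R),\qquad c=\frac{n-B}{B(n-1)}\in\Big[\frac{0.9}B,\frac1B\Big],
$$

*and $\operatorname{Diag}R$ is the diagonal part of $R$.*

**Background.** The vector $g_t=\bar m_t+j_t$ is an unbiased estimate of $\nabla f(w_t)$. In terms of it, (1) reads

$$
\bar m_{t+1}=(1-p)\bar m_t+pg_t,\qquad w_{t+1}=w_t-\eta\Big(\frac{1-\theta}{1-p}\,\bar m_{t+1}+\frac{\theta-p}{1-p}\,g_t\Big). \tag{2}
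$$

The table mean is thus a momentum buffer with parameter $1-p$. Driven by $g_t$, SAGA is plain SGD and SAG is heavy ball. The weights $p<\theta<1$ give the accelerated SGD update studied in [5, 8].

## 4 Compute Efficiency Bounds

Write $e_t=w_t-w^*$ and $m_{i,t}-\nabla f_i(w^*)=v_{i,t}x_i$, and put $r_t=Xe_t-v_t$. Then $\nabla f_i(w_t)-m_{i,t}=r_{i,t}x_i$ and $\bar m_t=X^\top v_t/n$. With $\xi_t=(D_t/p-I)r_t$, the update becomes

$$
e_{t+1}=e_t-\frac\eta nX^\top\big(v_t+\theta(r_t+\xi_t)\big),\qquad v_{t+1}=v_t+p\,(r_t+\xi_t). \tag{3}
$$

For the state $Z_t=(e_t,v_t)$, we abbreviate this as $Z_{t+1}=AZ_t+J\xi_t$ and $r_t=CZ_t$. The matrix $\mathbb EZ_tZ_t^\top$ evolves by the linear operator

$$
\mathcal T(\Sigma)=A\Sigma A^\top+J\,\mathcal N(C\Sigma C^\top)J^\top .
$$

The contraction gap is $\alpha=1-\rho(\mathcal T)$, where $\rho$ denotes spectral radius. The serial runtime is $T=1/\alpha$, with $T=\infty$ if $\alpha\le0$. Lemma 1 shows that $\rho(\mathcal T)$ is also the worst-case decay rate of $\mathbb Ef(w_t)-f(w^*)$.

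Both bounds below involve the cutoff

$$
\nu(\eta,\theta)=\frac{p}{\eta(\theta-p)}\quad\text{if }\theta>p,\qquad \nu(\eta,\theta)=\infty\quad\text{otherwise}.
$$

Directions with curvature above this cutoff are damped mainly by the direct gradient term in (2).

**Theorem 1 (Lower bound).** *For every data set and all $\eta,\theta$,*

$$
\alpha\le\min\{p,\ 4\eta\mu\}.
$$

*If $\alpha>0$, then with $\nu=\nu(\eta,\theta)$,*

$$
\eta\max\{\theta,p\}\Lambda\le4,\qquad \eta\,(\theta\bar L+\bar L_\nu)\le27B .
$$

**Theorem 2 (Upper bound).** *Let $p\le\theta\le1$ and $\nu=\nu(\eta,\theta)$. Suppose that*

$$
\eta\theta\Lambda\le\tfrac15,\qquad \eta\,(\theta L+L_\nu)\le\tfrac B4 .
$$

*Then $\alpha\ge\alpha_0:=\min\{p/10,\ \eta\mu/4\}$. If the table is initialized with the gradients at $w_0$, then for all $t$,*

$$
\mathbb Ef(w_t)-f(w^*)\le\frac{4}{p^2\alpha_0}(1-\alpha_0)^t\big(f(w_0)-f(w^*)\big).
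$$

For $p\le\theta\le1$, the two theorems differ only in constants and in the use of an average or a maximum over examples. We now optimize the parameters.

### 4.1 SAG and SAGA

**Corollary 1.** *If $L\asymp\bar L$, the serial runtimes with tuned step sizes are*

$$
T_{\rm SAGA}\asymp\frac nB+\frac L{B\mu}+\kappa,\qquad T_{\rm SAG}\asymp\frac nB+\frac L{B\mu}+\frac{B\kappa}n .
$$

This covers every data set with normalized rows. Both methods have minimal work of order $W=n+L/\mu$. SAGA keeps it up to batch size $W/\kappa$, and SAG keeps it up to $\sqrt{nW/\kappa}$.

### 4.2 The Optimal Weight

Let $T^*(B)$ be the infimum of $T$ over all $\eta>0$ and $\theta\ge0$.

**Theorem 3 (Optimal bias).** *For every data set, with $\nu_B=(\bar L+B\Lambda)/n$,*

$$
\frac nB+\frac{\nu_Bd_{\nu_B}}{B\mu}+\frac{B\kappa}n\ \lesssim\ T^*(B)\ \lesssim\ \frac nB+\chi^2\,\frac{\nu_Bd_{\nu_B}}{B\mu}+\frac{B\kappa}n .
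$$

*The upper bound is attained by*

$$
\nu=\frac{16(L+B\Lambda)}n,\qquad \eta=\frac B{12(L_\nu+pB\Lambda)},\qquad \theta=p+\frac p{\eta\nu}. \tag{4}
$$

Take $B=1$ and bounded $\chi$, and write $d_{\rm eff}=d_{\nu_1}$. Then (4) gives $\theta\asymp d_{\rm eff}/n$. The new correction keeps SAGA's usual coefficient $\eta\theta\asymp1/L$, while the table mean receives a coefficient $n/d_{\rm eff}$ times larger. The work is of order $n+(d_{\rm eff}/n)L/\mu$. The term $\kappa/n$ is absorbed because $\bar L_{\nu_1}\ge\bar L/(n+1)$.

**Corollary 2 (Power-law spectra).** *Suppose that $\chi$ is bounded and the eigenvalues of $H$ satisfy $\lambda_j\asymp j^{-a}$ with $a>1$. Up to constants depending on $a$ and $\chi$,*

$$
B\,T^*(B)\asymp n+d^a\Big(\frac Bn\Big)^{1-1/a}+\frac{B^2d^a}n .
$$

*At $B=1$, the best weight has work $O(n)$ exactly when $n\gtrsim d^{a^2/(2a-1)}$. SAG and SAGA have work $O(n)$ exactly when $n\gtrsim d^a$.*

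The exponent $a^2/(2a-1)$ also appears in the streaming lower bound of [5]. As an example, take $a=2$ and $n=d^{4/3}$. SAG and SAGA need work $n^{3/2}$, the guarantee for Katyusha is $n^{5/4}$, and the best weight needs work $n$.

The proofs are in Appendix A.

### 4.3 Smooth Convex Sums

Now let each $f_i$ be convex and $L$-smooth, and let $f$ be $\Lambda$-smooth and $\mu$-strongly convex.

**Theorem 4 (Optimal bias in the worst case).**

*(a) Let $\theta=p(2-p)$ and $\eta\le\min\{B/(36L),\,1/(2p\Lambda)\}$. From any initial state,*

$$
\mathbb E\|w_t-w^*\|^2\le(4\eta+2/\mu)\,\Psi_0\,\big(1-\min\{p/4,\ \eta\mu\}\big)^t,
$$

*where $\Psi_0$ is the initial value of the potential (10). The largest allowed step gives serial runtime $O\big(\frac nB+\frac L{B\mu}+\frac{B\kappa}n\big)$.*

*(b) If $\max\{3\mu,L/n\}\le\Lambda\le L$, then the class contains a least-squares problem on which $T\gtrsim\frac nB+\frac L{B\mu}+\frac{B\kappa}n$ for every $\eta$ and $\theta$.*

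The weight in part (a) is about twice that of SAG, and it turns (2) into Nesterov's method. The proof is in Appendix B.

**Compute–serial runtime tradeoff.** Take $B\asymp n/\sqrt\kappa$. On general convex sums with $n\gtrsim L/\mu$, bias gives serial runtime $\sqrt\kappa$ and work $n$ at the same time. On least squares with bounded coherence, the condition $n\gtrsim d\sqrt\kappa$ is also sufficient. This follows from Theorem 3, using $d_\nu\le d$ and $\bar L\le d\Lambda$.

## 5 Discussion and Conclusions

Bias in table-based variance reduction acts as momentum. On least squares, the bias of SAG improves serial runtime only. An intermediate weight also damps the noise in directions of high curvature. This permits a much longer step along the table mean and reduces the total work.

Two questions remain. For highly coherent data, the bounds of Theorem 3 can differ by a factor $\chi^2$. We also do not know which non-quadratic losses admit a saving in work. Theorem 4(b) shows that smoothness and convexity alone do not guarantee one.

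## Appendix A. Least-Squares Analysis

### A.1 The Covariance Operator

*Proof of Proposition 1.* We have $\mathbb ED_{ii}=p$, and $\mathbb ED_{ii}D_{ll}=p(B-1)/(n-1)$ for $i\ne l$. So the variables $D_{ii}/p-1$ have mean zero, variance $c(n-1)$ and pairwise covariance $-c$. The bounds on $c$ follow from $1\le B\le n/10$. ∎

**Lemma 1.** *The spectral radius satisfies*

$$
\rho(\mathcal T)=\max_{Z_0}\limsup_{t\to\infty}\big(\mathbb E\|Z_t\|^2\big)^{1/t}=\max_{Z_0}\limsup_{t\to\infty}\big(\mathbb Ef(w_t)-f(w^*)\big)^{1/t}.
$$

*Moreover, $\rho(\mathcal T)\ge\max\{\rho(A)^2,\ 1-p\}$.*

*Proof.* The matrices $Z_0Z_0^\top$ span the symmetric matrices, and $\mathcal T^t(Z_0Z_0^\top)$ is positive semidefinite with trace $\mathbb E\|Z_t\|^2$. This gives the first equality.

For the second, we show that the quadratic form $Z_0\mapsto\mathbb E\sum_{t=0}^2\|e_t\|^2$ is positive definite. If it vanishes, then $e_0=e_1=e_2=0$ for every choice of batches. Draw the same batch $\mathcal B$ twice. Then $v_1=(I-D)v_0$ and $Dr_1=0$, so $e_2=0$ gives $\sum_{i\notin\mathcal B}v_{i,0}x_i=0$. Exchanging one index of $\mathcal B$ shows that the vectors $v_{i,0}x_i$ are all equal. Hence they are zero, and $Z_0=0$.

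By the Markov property, $\mathbb E\|Z_t\|^2$ is therefore at most a fixed multiple of $\mathbb E\sum_{\tau=t}^{t+2}\|e_\tau\|^2$. The second equality follows because $H\succ0$.

Finally, $\mathbb EZ_t=A^tZ_0$ gives $\rho(\mathcal T)\ge\rho(A)^2$. A given entry $v_i$ is untouched for $t$ steps with probability $(1-p)^t$, which gives $\rho(\mathcal T)\ge1-p$. ∎

### A.2 The Zero-Noise Analysis

Let $G=XX^\top/n$. Its eigenvalues $\lambda_1,\dots,\lambda_n$ are those of $H$ together with $n-d$ zeros. Fix orthonormal eigenvectors $q_1,\dots,q_n$. For an eigenvalue $\lambda$ put

$$
b=p+\eta\theta\lambda,\qquad k=p\eta\lambda,\qquad \delta=b-k .
$$

By (3), the coordinates of $r$ and $v$ along the corresponding eigenvector obey

$$
r^+=r-\eta\lambda v-b(r+\xi),\qquad v^+=v+p(r+\xi).
$$

For $\lambda>0$ this is a $2\times2$ block of $A$, with characteristic polynomial

$$
P_\lambda(z)=(z-1)^2+b(z-1)+k .
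$$

For $\lambda=0$ we have $r=-v$, and the block is the scalar $1-p$. Eliminating $v$ shows in both cases that $CA^{t-1}J=-\psi_t(G)$, where

$$
\sum_{t\ge1}\psi_t(\lambda)z^{-t}=\frac{bz-\delta}{P_\lambda(z)}. \tag{5}
$$

**Lemma 2.** *A real monic quadratic $P$ has both roots in the open unit disk if and only if $P(1)>0$, $P(-1)>0$ and $P(0)<1$. In that case, the coefficients of $(\pi_1z-\pi_0)/P(z)$, expanded in powers of $1/z$, have sum of squares*

$$
\frac{(1+P(0))(\pi_1-\pi_0)^2/P(1)+2\pi_0\pi_1}{(1-P(0))\,P(-1)}. \tag{6}
$$

*Proof.* The first claim is the Jury criterion. Let $\gamma_0$ and $\gamma_1$ be the autocorrelation sums, at lags zero and one, of the coefficients of $1/P$. Solving the Yule–Walker equations gives

$$
\gamma_0=\frac{1+P(0)}{(1-P(0))P(1)P(-1)},\qquad \gamma_0-\gamma_1=\frac1{(1-P(0))P(-1)}.
$$

The required sum is $(\pi_1-\pi_0)^2\gamma_0+2\pi_0\pi_1(\gamma_0-\gamma_1)$. ∎

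For $P_\lambda$, the relevant values are $P_\lambda(1)=k$, $P_\lambda(-1)=4-b-\delta$ and $P_\lambda(0)=1-\delta$.

**Lemma 3.** $1-\rho(A)^2\le4\eta\mu$.

*Proof.* Take $\lambda=\mu$. The roots of $P_\mu$ are $1-x$, where $x^2-bx+k=0$.

If the solutions $x$ are not real, then $b<4k/b$ and $|1-x|^2=1-\delta\ge1-b$. If they are real, both are positive and the smaller is at most $2k/b$. For that solution, $(1-x)^2\ge1-4k/b$.

In both cases $1-\rho(A)^2\le4k/b$. This is at most $4\eta\mu$ because $b\ge p$. ∎

### A.3 Deriving the Secular Equation

For $s>\rho(A)^2$ define

$$
h_s(\lambda)=\sum_{t\ge1}s^{-t}\psi_t(\lambda)^2,\qquad \phi_s=\frac{c\,h_s}{1+c\,h_s},
$$

$$
F(s)=\sum_{j=1}^n\phi_s(\lambda_j),\qquad F_i(s)=n\,\phi_s(G)_{ii}.
$$

Thus $F$ is the average of $F_1,\dots,F_n$, and it depends on the data only through the spectrum.

**Lemma 4 (Secular bounds).** *Let $s>\rho(A)^2$.*

*(a) If $F(s)\ge1$, then $\rho(\mathcal T)\ge s$.*

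*(b) If $\max_iF_i(s)\le\bar F<1$, then $\rho(\mathcal T)\le s$, and from every initial state*

$$
\sum_{t\ge0}s^{-t}\,\mathbb E\|r_t\|^2\le\frac1{1-\bar F}\sum_{t\ge0}s^{-t}\,\|\mathbb Er_t\|^2 .
$$

*Proof of (a).* Since $\psi_1=b>0$, each $\phi_s(\lambda_j)$ is positive and continuous in $s$, and it decreases to zero as $s\to\infty$. Choose $s_0\ge s$ with $F(s_0)=1$. For $\sigma\ge s_0$ put

$$
\mathcal G_\sigma(R)=\sum_{t\ge1}\sigma^{-t}\psi_t(G)\,R\,\psi_t(G).
$$

In the basis $(q_j)$, this map multiplies entry $(j,l)$ by $h_{jl}=\sum_t\sigma^{-t}\psi_t(\lambda_j)\psi_t(\lambda_l)$.

We first show that $I+c\,\mathcal G_\sigma$ is invertible. For $j\ne l$ we have $\phi_\sigma(\lambda_j)+\phi_\sigma(\lambda_l)<1$, because $F(\sigma)\le1$ and $n\ge3$. This inequality is equivalent to $c^2h_{jj}h_{ll}<1$. By Cauchy–Schwarz, $1+ch_{jl}>0$, and this also holds for $j=l$.

The map $\mathcal M_\sigma=(I+c\,\mathcal G_\sigma)^{-1}c\,\mathcal G_\sigma$ is therefore well defined. It is self-adjoint for the trace inner product, continuous in $\sigma$, and tends to zero as $\sigma\to\infty$. Let $E_i$ be the diagonal matrix with a single one in position $i$, and define the symmetric matrix

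$$
(K_\sigma)_{il}=n\operatorname{Tr}\big(E_i\,\mathcal M_\sigma(E_l)\big).
$$

Its Rayleigh quotient at the all-ones vector is $\operatorname{Tr}\mathcal M_\sigma(I)=F(\sigma)$. Its top eigenvalue is thus at least one at $\sigma=s_0$, and it tends to zero. By continuity, there are $\sigma\ge s_0$ and $\omega\ne0$ with $K_\sigma\omega=\omega$.

Put $R=n\mathcal M_\sigma(\sum_i\omega_iE_i)$. Its diagonal is $\omega$, so $R\ne0$ and $(I+c\,\mathcal G_\sigma)R=cn\,\mathcal G_\sigma(\operatorname{Diag}R)$. Equivalently, $R=\mathcal G_\sigma(\mathcal N(R))$. Now set

$$
\Sigma=\sum_{t\ge1}\sigma^{-t}A^{t-1}J\,\mathcal N(R)\,J^\top(A^\top)^{t-1}.
$$

Then $C\Sigma C^\top=R$, so $\Sigma\ne0$ and $\mathcal T(\Sigma)=\sigma\Sigma$. Hence $\rho(\mathcal T)\ge\sigma\ge s$.

*Proof of (b).* We have $r_t=\mathbb Er_t-\sum_{\tau<t}\psi_{t-\tau}(G)\xi_\tau$, where the $\xi_\tau$ are martingale differences. Fix a horizon $t_0$ and put

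$$
R=\sum_{t\le t_0}s^{-t}\,\mathbb Er_tr_t^\top,\qquad R^0=\sum_{t\ge0}s^{-t}(\mathbb Er_t)(\mathbb Er_t)^\top .
$$

Orthogonality of the differences and Proposition 1 give

$$
q_j^\top Rq_j\le q_j^\top R^0q_j+c\,h_s(\lambda_j)\;q_j^\top(n\operatorname{Diag}R-R)\,q_j .
$$

Move the negative term to the left, divide by $1+ch_s(\lambda_j)\ge1$, and sum over $j$. This yields

$$
\operatorname{Tr}R\le\operatorname{Tr}R^0+\sum_iF_i(s)R_{ii}\le\operatorname{Tr}R^0+\bar F\operatorname{Tr}R .
$$

Letting $t_0\to\infty$ proves the stated inequality.

It follows that $\sum_ts^{-t}\mathbb E\|\xi_t\|^2<\infty$. Since $Z_t=A^tZ_0+\sum_{\tau<t}A^{t-1-\tau}J\xi_\tau$ and $\rho(A)^2<s$, we also have $\sum_ts^{-t}\mathbb E\|Z_t\|^2<\infty$. Lemma 1 gives $\rho(\mathcal T)\le s$. ∎

### A.4 The Step-Size Cap: Proof of Theorem 1

The bound $\alpha\le\min\{p,4\eta\mu\}$ follows from Lemmas 1 and 3.

Suppose $\alpha>0$. Then $\rho(A)<1$, so Lemma 2 gives $\delta>0$ and $b+\delta<4$ at every eigenvalue of $H$. In particular $k<b<4$ at $\lambda=\Lambda$, which is the first cap.

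Apply (6) to (5), with $\pi_1=b$ and $\pi_0=\delta$:

$$
h_1(\lambda)=\frac{2k/\delta+b+\delta}{4-b-\delta}\ \ge\ \frac14\Big(\frac k\delta+b\Big)\ \ge\ \frac p4 . \tag{7}
$$

This also holds at $\lambda=0$, where $\psi_t=p(1-p)^{t-1}$ and $h_1=p/(2-p)$.

Since $c\ge0.9/B$, each term of $F(1)$ is at least $0.225/(n+0.225)$. As $n\ge10$, any $n-1$ of these terms sum to more than $1/6$. Lemma 4(a) gives $F(1)<1$, so every term is below $5/6$. This means that $1+ch_1(\lambda_j)<6$ for all $j$. Therefore

$$
\sum_jh_1(\lambda_j)\le\frac{6F(1)}c\le\frac{20B}3 .
$$

Finally, $b\ge\eta\theta\lambda$ and $k/\delta\ge\eta\lambda/(1+\lambda/\nu)$. The latter is an equality for $\theta\ge p$, and follows from $0<\delta\le p$ otherwise. Summing (7) over the eigenvalues gives $\eta(\theta\bar L+\bar L_\nu)\le80B/3\le27B$. ∎

### A.5 Proof of Theorem 2

Put $s=1-\alpha_0$ and $\varrho=\sqrt s\ge0.99$. Fix an eigenvalue $\lambda>0$. The hypotheses give

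$$
p\le\delta\le b\le0.3,\qquad \frac kb\ge\frac12\min\{\eta\mu,p\}\ge2\alpha_0\ge2(1-\varrho).
$$

**Bounding $h_s$.** Replace $z$ by $\varrho z$ in (5). Then $h_s(\lambda)$ is the sum of squares in Lemma 2 for

$$
P(z)=P_\lambda(\varrho z)/s,\qquad \pi_1=b/\varrho,\qquad \pi_0=\delta/s .
$$

For this polynomial,

$$
1-P(0)=\frac{\delta-\alpha_0}s\ge\frac{0.9\,\delta}s,\qquad P(-1)=1+\frac{2-b}\varrho+\frac{1-\delta}s\ge3.4,
$$

$$
\pi_1-\pi_0=\frac{k-b(1-\varrho)}s\in\Big[\frac k{2s},\frac ks\Big],\qquad P(1)=\pi_1-\pi_0+\frac{(1-\varrho)^2}s . \tag{8}
$$

By Lemma 2, the roots of $P_\lambda$ have modulus below $\varrho$. Also $1-p<\varrho$, so $\rho(A)^2<s$. Substituting these bounds and $1+P(0)\le2$ into (6) gives

$$
h_s(\lambda)\le\frac{2k/s+2b\delta/(\varrho s)}{3.06\,\delta/s}\le\frac23\Big(b+\frac k\delta\Big)=\frac23\Big(p+\eta\theta\lambda+\frac{\eta\lambda}{1+\lambda/\nu}\Big). \tag{9}
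$$

The final bound also holds at $\lambda=0$, because $h_s(0)=p^2/(s-(1-p)^2)\le p/1.8$.

**The gap.** Use $\phi_s\le h_s/B$ and the identity $nG(I+G/\nu)^{-1}=X(I+H/\nu)^{-1}X^\top$. Then (9) gives

$$
F_i(s)\le\frac2{3B}\Big(B+\eta\theta\|x_i\|^2+\eta\,x_i^\top(I+H/\nu)^{-1}x_i\Big)\le\frac56 .
$$

Lemma 4(b) yields $\alpha\ge\alpha_0$.

**The prefactor.** With the stated initialization, $r_0=0$ and $v_0=Xe_0$ lies in the range of $G$. Consider an eigenvector with $\lambda>0$, and let $v$ be the coordinate of $v_0$ along it. The corresponding coordinate of $\mathbb Er_t$ has generating function $-\eta\lambda v\,z/P_\lambda(z)$.

Apply (6) with the same $P$ as above, $\pi_1=1/\varrho$ and $\pi_0=0$. By (8), this coordinate contributes at most

$$
\frac43\,\frac{(\eta\lambda v)^2}{k\delta}=\frac43\,\frac{k\,v^2}{p^2\delta}\le\frac{4v^2}{15p^3}
$$

to $\sum_ts^{-t}\|\mathbb Er_t\|^2$. Here we used $k\le1/5$ and $\delta\ge p$. Lemma 4(b) now gives

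$$
U:=\sum_ts^{-t}\,\mathbb E\|r_t\|^2\le\frac8{5p^3}\|Xe_0\|^2 .
$$

Since $v_t\to0$ in mean square, $v_t=-\sum_{\tau\ge t}D_\tau r_\tau$. Also $\mathbb E\|D_\tau r_\tau\|^2=p\,\mathbb E\|r_\tau\|^2$. The triangle and Cauchy–Schwarz inequalities give $\mathbb E\|v_t\|^2\le pUs^t/\alpha_0$. Using $Xe_t=r_t+v_t$ and $p/\alpha_0\ge10$,

$$
\mathbb E\|Xe_t\|^2\le2\Big(1+\frac p{\alpha_0}\Big)Us^t\le\frac{4s^t}{p^2\alpha_0}\|Xe_0\|^2 .
$$

The claim follows from $f(w_t)-f(w^*)=\|Xe_t\|^2/(2n)$. ∎

### A.6 Proofs of the Tuned Rates

By Theorem 1, we always have $T\gtrsim n/B+1/(\eta\mu)$. Under the hypotheses of Theorem 2, the reverse inequality also holds. It remains to find the largest admissible $\eta$.

*Proof of Corollary 1.* Let $\theta\in\{1,p\}$, and recall that $\nu=\infty$ when $\theta=p$. In both cases, Theorem 1 forces $\eta\le\min\{27B/\bar L,\ 4/(\theta\Lambda)\}$. Since $L_\nu\le L$, Theorem 2 allows $\eta=\min\{B/(8L),\ 1/(5\theta\Lambda)\}$. ∎

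*Proof of Theorem 3.* Suppose $\alpha>0$. The two caps of Theorem 1 give $\eta\theta(\bar L+B\Lambda)\le31B$. Hence $\nu(\eta,\theta)\ge\nu_B/31$, and so $\bar L_{\nu(\eta,\theta)}\ge\bar L_{\nu_B}/31$. The caps then imply

$$
\frac1\eta\gtrsim\frac{\bar L_{\nu_B}}B+p\Lambda,
$$

which proves the lower bound.

For the upper bound, take the parameters (4). They satisfy $\nu(\eta,\theta)=\nu$ and

$$
\eta(\theta-p)=\frac B{16(L+B\Lambda)},\qquad 0<\theta-p\le\frac34 .
$$

Since $\Lambda/\nu\le1/(16p)$, we have $L_\nu\ge L/(1+\Lambda/\nu)\ge pL$. Therefore

$$
\eta\theta\Lambda\le\frac1{16}+\frac1{12}<\frac15,\qquad \eta(\theta L+L_\nu)\le\frac B{16}+2\eta L_\nu\le\frac B{16}+\frac B6<\frac B4 .
$$

Theorem 2 applies, and $1/(\eta\mu)=12\big(L_\nu/(B\mu)+p\kappa\big)$. Finally, $\nu\le16\chi\nu_B$ gives $L_\nu\le\chi\bar L_\nu\le16\chi^2\bar L_{\nu_B}$. ∎

*Proof of Corollary 2.* Here $\bar L\asymp\Lambda\asymp1$, $\mu\asymp d^{-a}$ and $\nu_B\asymp p$. Splitting the sum defining $d_{\nu_B}$ at $j=p^{-1/a}$ gives $d_{\nu_B}\asymp\min\{d,p^{-1/a}\}$.

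If $p^{-1/a}\le d$, then $\nu_Bd_{\nu_B}/\mu\asymp d^ap^{1-1/a}$. Otherwise both quantities are $O(d)$, and both are absorbed by the term $n\ge d$. Theorem 3 gives the formula for $BT^*(B)$. The thresholds follow by setting $B=1$ and using Corollary 1. ∎

## Appendix B. Analysis for Smooth Convex Sums

### B.1 Proof of Theorem 4(a)

We combine the usual potential for Nesterov's method [16] with a term for the table, in the manner of [2]. Translate so that $w^*=0$ and $f(w^*)=0$. We drop the time index, write $+$ for the next step, and condition expectations on the past.

Put $u=w+\eta(1-p)\bar m$. Since $1-\theta=(1-p)^2$, equation (2) gives

$$
u^+=w-\eta p\,g,\qquad w^+=u^++(1-p)(u^+-u).
$$

Define

$$
\beta=\min\{p/2,\eta\mu\},\qquad N=1+\frac{(1-p)(1-\beta)}{p-\beta},\qquad \gamma=N\eta p,\qquad z=w+\frac{1-p}{p-\beta}(w-u).
$$

Then $1/p\le N\le2/p$, so $\eta\le\gamma\le2\eta$. Substitution gives $z^+=\hat z-\gamma g$, where

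$$
\hat z=(1-\beta)z+\beta w=w+(N-1)(w-u).
$$

The potential is

$$
\Psi=\frac{\|z\|^2}{2\gamma}+\Big(N-\frac12\Big)f(u)+\frac M{3p},\qquad M=\frac1{2Ln}\sum_i\|m_i-\nabla f_i(0)\|^2 . \tag{10}
$$

Convexity and strong convexity give

$$
\langle\nabla f(w),\hat z\rangle\ge Nf(w)-(N-1)f(u)+\frac\mu2\|w\|^2 .
$$

Also $\|\hat z\|^2\le(1-\beta)\|z\|^2+\beta\|w\|^2$ and $\beta\le\gamma\mu$. Since $\mathbb Eg=\nabla f(w)$,

$$
\frac{\mathbb E\|z^+\|^2}{2\gamma}\le(1-\beta)\frac{\|z\|^2}{2\gamma}-Nf(w)+(N-1)f(u)+\frac\gamma2\mathbb E\|g\|^2 . \tag{11}
$$

Smoothness of $f$, together with $\eta p\Lambda\le1/2$ and $N\ge2$, gives

$$
\Big(N-\frac12\Big)\mathbb Ef(u^+)\le\Big(N-\frac12\Big)f(w)-\frac{3\gamma}4\|\nabla f(w)\|^2+\frac\gamma4\mathbb E\|g\|^2 . \tag{12}
$$

The gradient terms in (11) and (12) sum to $\frac{3\gamma}4\mathbb E\|g-\nabla f(w)\|^2$.

For convex $L$-smooth losses, $\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(0)\|^2\le2Lf(w)$ by [16, Theorem 2.1.5]. Hence $\mathbb EM^+\le(1-p)M+pf(w)$, and

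$$
\mathbb E\|g-\nabla f(w)\|^2\le\frac1{Bn}\sum_i\|\nabla f_i(w)-m_i\|^2\le\frac{4L}B\big(f(w)+M\big).
$$

Since $\gamma\le B/(18L)$, the gradient terms are at most $\frac16(f(w)+M)$. In the resulting bound on $\mathbb E\Psi^+$, the coefficient of $f(w)$ is $-\frac12+\frac16+\frac13=0$. What remains is

$$
\mathbb E\Psi^+\le(1-\beta)\frac{\|z\|^2}{2\gamma}+(N-1)f(u)+\Big(1-\frac p2\Big)\frac M{3p}\le\big(1-\min\{p/4,\eta\mu\}\big)\Psi .
$$

The last step uses $(N-1)/(N-\frac12)\le1-\frac1{2N}\le1-\frac p4$.

Finally, $w$ is a convex combination of $z$ and $u$. Since $\|z\|^2\le4\eta\Psi$ and $\|u\|^2\le2\Psi/\mu$, the claim follows. ∎

### B.2 Proof of Theorem 4(b)

Take a least-squares problem in which $\lceil n/2\rceil$ rows lie on the first coordinate axis and have squared norm $\Lambda$. They contribute an eigenvalue in $[\Lambda/2,\Lambda]$. The other rows depend on the case.

**Case 1: $\mu\le L/n$.** Put each remaining row on its own new axis. Give one of them squared norm $n\mu$, and give the other $\lfloor n/2\rfloor-1\ge n/3$ rows squared norm $L$. They contribute the eigenvalues $\mu$ and $L/n$. Then $\bar L\ge L/3$, so $\nu_B\ge L/(3n)$ and

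$$
\nu_Bd_{\nu_B}=\bar L_{\nu_B}\ge\frac n3\cdot\frac{L/n}{1+3}=\frac L{12}.
$$

**Case 2: $\mu>L/n$.** Put all remaining rows on the second axis, with squared norm $n\mu/\lfloor n/2\rfloor\le3\mu$. They contribute the eigenvalue $\mu$. In this case $L/(B\mu)\le n/B$.

In both cases every row has squared norm at most $L$, the smallest eigenvalue is $\mu$, and the largest lies in $[\Lambda/2,\Lambda]$. The problem therefore belongs to the class, and the lower bound of Theorem 3 gives the claim. ∎
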